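# Order reduction and loss of sparsity for directionally sparse parabolic control problems on changing meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite element approximation of a parabolic control problem with an exactly evaluated $L^1(\Omega;L^2(0,T))$ cost, when the quasi-uniform spatial mesh may change between time steps of size $\tau\gtrsim h^2$. We assume quadratic growth and a nonlinearity with bounded derivatives. For piecewise constant controls the $L^2$ error is $O(\tau+h|\log h|^{1/2})$, and a one-dimensional example with a single change of mesh shows that the logarithm is needed. For controls of degree $k\ge1$, a $C^{1,1}$ adjoint state and a nondegenerate free boundary, the error is $O(\tau+h^{3(k+1)/(2k+3)})$. This exponent, which is $6/5$ for linear elements, is attained on interlocking meshes such as two staggered grids, although the best approximation error is $O(\tau+h^{3/2})$. On such meshes, under the same regularity and for $\tau\le h$, the discrete supports do not converge to the exact one (piecewise constants in three dimensions are not covered). For piecewise constants in one dimension we identify the wrong threshold that governs the support on staggered grids, and we show that a moving grid can remove sparsity altogether.

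*2020 Mathematics Subject Classification.* Primary: 49M25, 65M15; Secondary: 49K20, 65M50.

*Key words and phrases.* Optimal control, directional sparsity, dynamic meshes, locking, lower bounds.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded open convex polytope. Put $Q=\Omega\times(0,T)$ and $H=L^2(0,T)$, and write $\|\cdot\|$ and $|\cdot|_H$ for the norms of $L^2(Q)$ and $H$. For $\nu,\mu>0$ we consider

$$\text{(P)}\qquad \min_{u\in L^\infty(Q)}J(u)=F(u)+\mu j(u),$$

$$F(u)=\frac12\|y_u-y_d\|^2+\frac\nu2\|u\|^2,\qquad j(u)=\int_\Omega|u(x)|_H\,dx,$$

where the state $y_u$ solves

$$\partial_ty-\Delta y+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.\tag{1}$$

The term $j$ confines an optimal control $\bar u$ to a set $\Omega_{\bar u}=\{x:\bar u(x)\ne0\}$ that does not depend on time.

This directional sparsity was introduced in [8]. Second order conditions are found in [1], and measure valued controls in [10]. Our starting point is the paper of Casas, Mateos and Rösch [2]. For piecewise constant controls they show that the discrete sparsity pattern obeys the same threshold rule as the continuous one, and that

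$$\|\bar u_\sigma-\bar u\|\le C(\sqrt\tau+h).\tag{2}$$

The sequel [3] obtains improved rates for a linear equation and treats piecewise linear controls with a quadrature rule for $j$. Both papers use one spatial mesh for all times. In [2] this enters through the cellwise optimality condition and through the fact that the $L^2$ projection does not increase $j$.

Meshes that change in time are standard for parabolic equations [6, 7] and for their optimal control [13]. Unstructured space-time meshes are combined with an $L^1(Q)$ cost in [12]. Our aim is to determine how far the results of [2] extend to changing meshes, and how much can then be gained by raising the degree $k$ of the controls. Set

$$\ell=h^{\frac{2k+2}{2k+3}},\qquad \varepsilon_0=h|\log h|^{1/2},\qquad \varepsilon_k=\ell^{3/2}\quad(k\ge1).\tag{3}$$

Under the three assumptions below, and for $h^2\lesssim\tau\le\ell^{3/2}$, we obtain the following answers.

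* The $L^2$ error is $O(\varepsilon_k)$ on arbitrarily changing quasi-uniform meshes (Theorem 3.2).
* For $k\ge1$ it is also at least $c\,\varepsilon_k$ if the meshes interlock in the sense of Definition 4.1, as two staggered grids do (Theorem 4.3). No degree then reaches the order $3/2$ that is familiar for controls with a kink [15]. For $k=0$ the error in $L^\infty(\Omega;H)$ is at least $ch^{2/3}$. For periodic meshes and discontinuous controls of degree $k\geq1$, Corollary 4.4 characterizes when the reduction occurs.
* For $k=0$ and $n=1$, one suitable change of mesh produces an error of at least $c\,\varepsilon_0$ (Theorem 4.5). Thus (2) fails for $\tau=h^2$.
* On interlocking meshes, if $(n,k)\neq(3,0)$, the discrete support exceeds the exact one by a set whose measure does not tend to zero (Theorem 5.1). Theorems 5.2 and 5.3 describe this excess for $n=1$, $k=0$.

These effects are different from the loss of accuracy of the state equation under frequent remeshing [6], which $\tau\gtrsim h^2$ excludes. They arise because $j$ couples overlapping cells of different meshes and so becomes an overlapping group norm. Zero patterns of such norms have been studied in statistics [9]. We know of no earlier error analysis of (P) on changing meshes.

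Section 2 collects properties of $\bar u$. Section 3 introduces the discretization and proves the upper bounds. Lower bounds are proved in Section 4, supports are studied in Section 5, and Section 6 applies the results to the test problem of [2].

The first two of the following assumptions hold throughout. The third is used only where stated.

*Assumption 1.* We have $y_0\in L^\infty(\Omega)\cap H^1_0(\Omega)$ and $y_d,\,a(\cdot,\cdot,0)\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$, with $\hat p,\hat q\ge2$ and $\frac1{\hat p}+\frac n{2\hat q}<1$. The Carathéodory function $a$ is $C^2$ in $y$. The derivatives $\partial_ya\ge0$ and $\partial_y^2a$ are bounded, and $\partial_y^2a$ is uniformly continuous in $y$ on bounded sets, uniformly in $(x,t)$.

*Assumption 2.* The control $\bar u\in L^\infty(Q)$ satisfies, for some $\delta,\bar\varepsilon>0$,

$$J(\bar u)+\frac\delta2\|u-\bar u\|^2\le J(u)\qquad\text{if }u\in L^\infty(Q),\ \|u-\bar u\|\le\bar\varepsilon.\tag{4}$$

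This follows from the second order sufficient condition of [2, Theorem 4.2]. It always holds for the solution of (P) if $a=0$.

*Assumption 3.* We have $\bar u\neq0$, the adjoint state $\bar\varphi$ belongs to $C^{1,1}_{\rm loc}(\Omega;H)$, and $\nabla|\bar\varphi|_H\ne0$ on $\Gamma_*=\{x:|\bar\varphi(x)|_H=\mu\}$.

## 2. Optimality conditions and regularity of the optimal control.

We use the following facts from [2, Theorems 2.1, 2.2 and 3.3]. The gradient of $F$ is $\varphi_u+\nu u$. Here $\varphi_u\in H^{2,1}(Q)\cap L^\infty(Q)$ solves

$$-\partial_t\varphi-\Delta\varphi+\partial_ya(x,t,y_u)\varphi=y_u-y_d$$

with zero boundary and final values. With $\bar\varphi=\varphi_{\bar u}$, there is $\bar\lambda\in\partial j(\bar u)$ such that $\bar u,\bar\lambda,\bar\varphi\in C(\bar Q)\cap H^1(Q)$ and

$$\bar\varphi+\nu\bar u+\mu\bar\lambda=0,\qquad r:=|\bar u|_H=\frac1\nu(|\bar\varphi|_H-\mu)^+ .\tag{5}$$

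The relation $\lambda\in\partial j(u)$ means that $|\lambda|_H\le1$ and $u=|u|_H\lambda$ a.e. in $\Omega$.

We measure errors with the help of the Bregman distance of $j$:

$$D_v=|v|_H-(\bar\lambda,v)_H\ge0,\qquad \Phi_\omega(v)=\int_\omega\big(|v-\bar u|_H^2+D_v\big)\,dx,\qquad\Phi=\Phi_\Omega .$$

If $\theta\in H$ is a unit vector, $\rho>0$ and $|\lambda|_H\le1$, expanding the squares gives

$$|v|_H-(\theta,v)_H\le\frac{|v-\rho\theta|_H^2}{2\rho},\qquad(\theta-\lambda,\theta)_H\ge\frac12|\theta-\lambda|_H^2 .\tag{6}$$

**Lemma 2.1.** *For $0<\epsilon\le1/2$ we have $\int_\Omega|\nabla\sqrt{r+\epsilon}\,|^2dx\le C|\log\epsilon|$.*

*Proof.* Let $\psi=\log(1+r/\epsilon)\in H^1(\Omega)$, so that $0\le\psi\le C|\log\epsilon|$. On $\{r>0\}$ we have $(\bar\varphi,\nabla\bar\varphi)_H=\nu|\bar\varphi|_H\nabla r$ and $|\bar\varphi|_H>\mu$. Hence

$$C|\log\epsilon|\ge-\int_Q\psi\bar\varphi\,\Delta\bar\varphi\ge\int_\Omega\nabla\psi\cdot(\bar\varphi,\nabla\bar\varphi)_H\ge\mu\nu\int_\Omega\frac{|\nabla r|^2}{r+\epsilon}.\qquad\square$$

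Under Assumption 3 we use some further notation. The set $\mathcal N=\{|\bar\varphi|_H\ge\mu/2\}$ is compact in $\Omega$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\mu/4$ and to $1$ above $\mu/2$. The functions

$$d=\frac1\nu\big(\chi(|\bar\varphi|_H)|\bar\varphi|_H-\mu\big),\qquad\theta=-\chi(|\bar\varphi|_H)\frac{\bar\varphi}{|\bar\varphi|_H}$$

are $C^{1,1}$ on $\bar\Omega$, and $d\le-\mu/(2\nu)$ outside $\mathcal N$. With $d^-=\max(-d,0)$, (5) gives

$$r=d^+,\quad\bar u=r\theta\quad\text{in }\Omega;\qquad|\theta|_H=1,\quad\bar\lambda=\Big(1-\frac\nu\mu d^-\Big)\theta\quad\text{in }\mathcal N.\tag{7}$$

Since $\nabla d\ne0$ on $\Gamma_*=\{d=0\}$, for all $s>0$ we have

$$|\{|d|\le s\}|+\int_\Omega e^{-|d|/s}dx\le Cs.\tag{8}$$

## 3. Numerical approximation.

Let $\sigma=(h,\tau)$ tend to zero along a sequence. All assertions concern sufficiently small $\sigma$, and the positive constants $c,C$ do not depend on $\sigma$.

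Fix $c_0\geq 1$. The time steps $I_j=(t_{j-1},t_j)$ have lengths $\tau_j\in[\tau/c_0,\tau]$, and **we always assume $h^2\le c_0\tau$**. Each $I_j$ carries its own conforming triangulation $\mathcal K_j$ of $\Omega$. Every cell has diameter at most $c_0h$ and contains a ball of radius $h/c_0$.

Let $Y_j\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal K_j$. Starting from $y_0$, the discrete state $y_\sigma(u)$ equals $y_j\in Y_j$ on $I_j$, where

$$(y_j-y_{j-1},z)+\tau_j(\nabla y_j,\nabla z)+\int_{I_j}(a(\cdot,t,y_j)-u,z)\,dt=0\qquad\forall z\in Y_j.$$

Fix $k\ge0$. The spaces $U_j$ consist of all piecewise polynomials of degree at most $k$ on $\mathcal K_j$. If $k\ge1$, they may instead consist of the continuous ones. The control space $\mathcal U_\sigma$ consists of the functions that equal an element of $U_j$ on each $I_j$. Replacing $y_u$ by $y_\sigma(u)$ in $F$ defines $F_\sigma$ and the problem

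$$(\mathrm P_\sigma)\qquad\min_{v\in\mathcal U_\sigma}J_\sigma(v)=F_\sigma(v)+\mu j(v).$$

For $k=0$ and a fixed mesh this is the scheme of [2]. The gradient of $F_\sigma$ is $\varphi_\sigma(u)+\nu u$, where $\varphi_\sigma(u)$ solves the adjoint backward scheme.

We denote by $\bar u_\sigma$ any minimizer of $J_\sigma$ in $\{v\in\mathcal U_\sigma:\|v-\bar u\|\le\bar\varepsilon\}$, and put $\bar\varphi_\sigma=\varphi_\sigma(\bar u_\sigma)$.

### 3.1. The state and adjoint equations.

The next lemma is of a classical type, cf. [7]. We include a proof for our hypotheses.

**Lemma 3.1.** *For $u,v\in L^\infty(Q)$ in a bounded subset of $L^2(Q)$,*

$$\|\varphi_u-\varphi_v\|_{L^\infty(\Omega;H)}\le C\|u-v\|,\qquad\|\varphi_\sigma(u)-\varphi_u\|\le C\tau.\tag{9}$$

*Proof.* The states are bounded in $L^\infty(0,T;L^2(\Omega))$, so the adjoint states are bounded in $L^\infty(Q)$ by [11, Theorem III-7.1]. Thus $\varphi_u-\varphi_v$ solves a linear equation whose right hand side has norm at most $C\|y_u-y_v\|\le C\|u-v\|$. The first estimate follows from $H^{2,1}(Q)\subset L^2(0,T;L^\infty(\Omega))\subset L^\infty(\Omega;H)$.

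Consider next the heat equation with data $f\in L^2(Q)$ and $y_0$, and put $R=\|f\|+\|y_0\|_{H^1}$. Let $y$, $\hat y$ and $\tilde y$ be its exact, time-discrete and fully discrete solutions. By [14],

$$\|y-\hat y\|\le C\tau R,\qquad\|\hat y\|_{L^2(0,T;H^2)}\le CR.$$

Set $\eta=\hat y-\tilde y$, with $\eta_0=0$, and

$$b(\eta,z)=\sum_j\big[(\eta_j-\eta_{j-1},z_j)+\tau_j(\nabla\eta_j,\nabla z_j)\big].$$

Then $[\eta]^2:=\sum_j\big(\|\eta_j-\eta_{j-1}\|^2_{L^2(\Omega)}+\tau_j\|\nabla\eta_j\|_{L^2(\Omega)}^2\big)\le2b(\eta,\eta)$. By Galerkin orthogonality we may subtract from each $z_j\in H^2\cap H^1_0$ its interpolant in $Y_j$, which gives

$$b(\eta,z)\le C(h+h^2\tau^{-1/2})[\eta]\,\|z\|_{L^2(0,T;H^2)}\le Ch[\eta]\,\|z\|_{L^2(0,T;H^2)}.$$

Since $b(\eta,\eta)=b(\eta,\hat y)$, we get $[\eta]\le ChR$. Taking for $z$ the time-discrete backward solution with right hand side $\eta$ gives $\|\eta\|\le Ch[\eta]$. Hence $\|y-\tilde y\|\le C\tau R$.

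Apply this with $f=u-a(\cdot,\cdot,y_u)$. Then $\tilde y$ satisfies the semilinear scheme with residual $a(\cdot,\cdot,\tilde y)-a(\cdot,\cdot,y_u)$, whose norm is $O(\tau)$. Testing the difference of the two schemes with the difference of their solutions, and using monotonicity, we obtain $\|y_\sigma(u)-y_u\|\le C\tau$. The same argument applies to the adjoint equation. Its additional residuals are $y_\sigma(u)-y_u$ and $[\partial_ya(\cdot,\cdot,y_\sigma(u))-\partial_ya(\cdot,\cdot,y_u)]\varphi_u$, and both have norm $O(\tau)$. $\square$

### 3.2. Convergence and error estimates.

Let $\pi_j$ be the cellwise $L^2$ projection onto $U_j$ or, for continuous elements, the Clément operator without boundary conditions [5]. Define $(\pi_hw)(t)=\pi_jw(t)$ for $t\in I_j$, and put $B_x=\Omega\cap B(x,2c_0h)$. The operators $\pi_j$ are local and reproduce polynomials of degree $k$. By Minkowski's inequality, for every $H$-valued polynomial $p$ of degree at most $k$,

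$$|\pi_hw(x)-p(x)|_H\le Ch^{-n}\int_{B_x}|w-p|_H\,dy.\tag{10}$$

Let $\pi_\tau$ be the average over the time steps, and put $\xi=|\bar u-\pi_\tau\bar u|_H+|\bar\lambda-\pi_\tau\bar\lambda|_H$. Since $D_{\pi_\tau v}\le D_v+(\bar\lambda-\pi_\tau\bar\lambda,v-\pi_\tau\bar u)_H$, we have

$$\Phi_\omega(\pi_\tau v)\le C\Big(\Phi_\omega(v)+\int_\omega\xi^2\Big),\qquad\int_\Omega\xi^2\le C\tau^2.\tag{11}$$

**Theorem 3.2.** *Let $k=0$, or let $k\ge1$ and Assumption 3 hold. Then $\bar u_\sigma$ is a local solution of $(\mathrm P_\sigma)$ and*

$$\|\bar u_\sigma-\bar u\|\le C(\tau+\varepsilon_k).$$

*For discontinuous controls of degree $k\geq1$, $\varepsilon_k$ can be replaced by $h^{3/2}$ if some set $O_h$ with $\{d>Ch\}\subset O_h\subset\{d>h\}$ is a union of cells of every $\mathcal K_j$.*

*Proof. Step I. Reduction.* Let $v\in\mathcal U_\sigma$ with $\|v-\bar u\|\le\bar\varepsilon$. By (5) and (9),

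$$J(v)-J(\bar u)=F(v)-F(\bar u)-F'(\bar u)(v-\bar u)+\mu\int_\Omega D_v\le C\Phi(v).$$

Optimality of $\bar u_\sigma$, the mean value theorem for $F-F_\sigma$ and (9) give $J(\bar u_\sigma)-J(v)\le C\tau\|\bar u_\sigma-v\|$. Together with (4), this yields $\|\bar u_\sigma-\bar u\|^2\le C(\Phi(v)+\tau^2)$.

By (11), it suffices to construct $v$ with $v(t)\in U_j$ for $t\in I_j$ and $\Phi(v)\le C\varepsilon_k^2$. The resulting estimate also shows that the constraint $\|\bar u_\sigma-\bar u\|\le\bar\varepsilon$ is inactive.

*Step II. The case $k=0$.* Take $v=\pi_h\bar u$, so that $\|v-\bar u\|\le Ch$. Put

$$g(x)^2=h^{-n}\int_{B_x}\Big(\big|\sqrt{r(y)}-\sqrt{r(x)}\big|^2+|\bar\lambda(y)-\bar\lambda(x)|_H^2\Big)dy .$$

Since $|\sqrt{r+h^2}-\sqrt r|\le h$, Lemma 2.1 and $\bar\lambda\in H^1(Q)$ give $\int_\Omega g^2\le Ch^2|\log h|$. From $\bar u=r\bar\lambda$, the boundedness of $r$ and (10) with $p=\bar u(x)$, we get

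$$|v-\bar u|_H\le C(g^2+\sqrt r\,g).$$

Where $g^2<r$, (6) gives $D_v\le|v-\bar u|_H^2/(2r)\le Cg^2$. Elsewhere $D_v\le2|v-\bar u|_H\le Cg^2$. Thus $\Phi(v)\le C\varepsilon_0^2$.

*Step III. The case $k\ge1$.* We smooth the kink of $\bar u$ over the length $\ell$. The function $f(s)=\log(1+e^s)$ satisfies

$$0\le f-s^+\le e^{-|s|},\quad f\ge ce^{-s^-},\quad0\le f'\le e^{-s^-},\quad|f^{(i)}|\le C_ie^{-|s|}\ \ (i\ge2).$$

Take $\rho=\ell f(d/\ell)$ and $v=\pi_h(\rho\theta)$. Let $d_x,\theta_x$ be the affine Taylor polynomials of $d,\theta$ at $x$. Since $h\le\ell$, on $B_x$ the function $\rho\theta$ differs from $\ell f(d_x/\ell)\theta_x$ by at most $Ch^2e^{-d^-(x)/\ell}$. Use the Taylor polynomial of degree $k$ of the latter function in (10). Because $h^{k+1}\ell^{-k}=\ell^{3/2}$, we obtain

$$|v-\rho\theta|_H\le C\big(\ell^{3/2}e^{-|d|/\ell}+h^2e^{-d^-/\ell}\big).$$

Consequently $|v-\bar u|_H\le C(\ell e^{-|d|/\ell}+h^2)$. In $\mathcal N$, (6) and (7) give

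$$D_v\le\frac{|v-\rho\theta|_H^2}{2\rho}+Cd^-|v|_H\le C\Big(\ell^2e^{-|d|/(2\ell)}+\frac{h^4}\ell\Big).$$

Outside $\mathcal N$ we have $D_v\le2|v|_H\le Ce^{-c/\ell}$. By (8), $\Phi(v)\le C\ell^3$.

*Step IV. The last assertion.* Take $v=\pi_h(d\theta)$ in $O_h$ and $v=0$ elsewhere. In $O_h$ we have $|v-\bar u|_H\le Ch^2$, and hence $D_v\le Ch^3$ by (6). Outside $O_h$, $D_v=0$ and $r\le Ch$, and $r$ vanishes except on a set of measure $O(h)$. Thus $\Phi(v)\le Ch^3$. $\square$

**Remark 1.** For $k\ge1$, (7) and (10) bound $|\bar u-\pi_h\bar u|_H$ by $Ch^2$ where $|d|>Ch$, and by $Ch$ elsewhere. Under Assumption 3 the best approximation error is therefore $O(\tau+h^{3/2})$ on all admissible meshes.

We finally record the discrete optimality conditions, in the situation of Theorem 3.2. The control $\bar u_\sigma$ minimizes over $\mathcal U_\sigma$ the convex functional

$$\begin{aligned}\mathcal E(v)&=\int_\Omega\Big(\frac\nu2|v|_H^2+(\bar\varphi_\sigma,v)_H+\mu|v|_H\Big)\\&=\text{const}+\int_\Omega\Big(\frac\nu2|v-\bar u|_H^2+\mu D_v+(\bar\varphi_\sigma-\bar\varphi,v-\bar u)_H\Big).\end{aligned}\tag{12}$$

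Hence $\bar\varphi_\sigma+\nu\bar u_\sigma+\mu\lambda_\sigma$ is orthogonal to $\mathcal U_\sigma$ for some $\lambda_\sigma\in\partial j(\bar u_\sigma)$. We replace $\lambda_\sigma$ by $\pi_\tau\lambda_\sigma$, which is also a subgradient. Orthogonality then holds for all $w\in L^2(Q)$ with $w(t)\in U_j$ on $I_j$. By (5), for such $w$,

$$\mu\int_\Omega(\bar\lambda-\lambda_\sigma,w)_H=\int_\Omega(\zeta_\sigma,w)_H,\qquad\zeta_\sigma=\nu(\bar u_\sigma-\bar u)+\bar\varphi_\sigma-\bar\varphi .\tag{13}$$

## 4. Lower bounds.

Assumption 3 holds in this section. Given a constant $c_1$, a *chain* is a finite sequence of cells in which consecutive cells share a ball of radius $h/c_1$.

**Definition 4.1.** The meshes *interlock* at $x_0\in\Gamma_*$ if there are $c_1$, $m$, a ball $B_0$ centered at $x_0$ and a vector $\mathbf e$ with $\mathbf e\cdot\nabla d(x_0)>0$, all independent of $\sigma$, with the following property. For each $\sigma$ there are triangulations $\mathcal K^1,\dots,\mathcal K^m$ and measurable sets $E_1,\dots,E_m\subset(0,T)$ and $G\subset\mathbb R^n$ such that:

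1. $\mathcal K^i$ is the mesh in use throughout $E_i$, and $\|\bar\varphi(x_0)\|_{L^2(E_i)}\ge1/c_1$;
2. $G+h\mathbf e=G$, and $|G\cap B(y,c_1h)|\ge h^n/c_1$ for all $y$;
3. for a.e. $x\in G\cap B_0$, the cells of $\mathcal K^1$ containing $x$ and $x+h\mathbf e$ are joined by a chain of at most $c_1$ cells of $\mathcal K^1,\dots,\mathcal K^m$.

The basic example is the *staggered pair* on $\Omega=(0,1)$, with $1/h\in\mathbb N$ and a fixed time node $t^*$. The interior nodes are $ih$ during $E_1=(0,t^*)$ and $(i+\frac12)h$ during $E_2=(t^*,T)$. This pair interlocks, with $G=\mathbb R$, at every $x_0\in\Gamma_*$ such that $\bar\varphi(x_0)$ vanishes identically on neither interval.

The next lemma expresses the locking: a discrete function that is nearly parallel to $\theta$ has small differences of order $k+1$. For $v\in\mathcal U_\sigma$ put

$$s=(v,\theta)_H,\qquad q=|v-s\theta|_H+h|v|_H,\qquad\Delta_zs=s(\cdot+z)-s.$$

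**Lemma 4.2.** *Suppose that the points $x_l=x+lh\mathbf e$, $0\le l\le k+1$, are interior points of cells of a chain with at most $c_2$ cells and union $\omega$. Suppose that each cell belongs to a mesh used throughout a set $E_i$ with $\|\theta(x)\|_{L^2(E_i)}\ge1/c_2$. Then*

$$|\Delta_{h\mathbf e}^{k+1}s(x)|\le C\Big(\sum_lq(x_l)+h^{-n}\int_\omega q\Big).$$

*Proof.* On a cell $K$ of the chain, with time set $E_i$, the function

$$P_K(y)=\|\theta(x)\|_{L^2(E_i)}^{-2}\int_{E_i}v(y,t)\,\theta(x,t)\,dt$$

is a polynomial of degree at most $k$. We extend it as a polynomial to $\mathbb R^n$. Since $\theta$ is Lipschitz and $\operatorname{diam}\omega\le Ch$,

$$|P_K(y)-s(y)|\le c_2|v(y)-s(y)\theta(x)|_H\le Cq(y)\qquad(y\in K).$$

For consecutive cells $K,K'$, scaling and equivalence of norms on polynomials give

$$\|P_K-P_{K'}\|_{L^\infty(\omega)}\le Ch^{-n}\int_{K\cap K'}|P_K-P_{K'}|\le Ch^{-n}\int_\omega q.$$

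So the polynomial $P$ of the first cell satisfies $|s(x_l)-P(x_l)|\le C(q(x_l)+h^{-n}\int_\omega q)$ for all $l$. Since $\Delta_{h\mathbf e}^{k+1}P=0$, the claim follows. $\square$

**Theorem 4.3.** *Let Assumption 3 hold, let $k\ge0$ and $\tau\le\ell^{3/2}$, and let the meshes interlock at some point of $\Gamma_*$. Then*

$$\|\bar u_\sigma-\bar u\|_{L^p(\Omega;H)}\ge c\,\ell^{1+1/p},\qquad2\le p\le\infty.$$

*In particular, $c\,\varepsilon_k\le\|\bar u_\sigma-\bar u\|\le C\varepsilon_k$ if $k\ge1$.*

*Proof.* Put $\rho=1/\cosh(d/\ell)$ and $X^2=\int_\Omega\rho\,|\bar u_\sigma-\bar u|_H^2$. By (8) and Hölder's inequality, $X\le C\ell^{1/2-1/p}\|\bar u_\sigma-\bar u\|_{L^p(\Omega;H)}$. It therefore suffices to prove $X\ge c\ell^{3/2}$.

For $\epsilon\in(0,1)$ to be fixed, let $N=\lfloor\epsilon\ell/h\rfloor$ and $L=Nh$. Note that $N\to\infty$. We may assume $X\le L^{3/2}$, since otherwise the claim holds. The constants below do not depend on $\epsilon$.

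*Step I. Near $\Gamma_*$, the control $\bar u_\sigma$ is nearly parallel to $\theta$.* Let $w=\pi_h(\rho\theta)$. Use in (10) the Taylor polynomial of $\theta(x)/\cosh(d_x/\ell)$. Since $(h/\ell)^{k+1}=\ell^{1/2}$,

$$|w-\rho\theta|_H\le C\big((h/\ell)^{k+1}+h^2/\ell+h\big)\rho\le C\ell^{1/2}\rho .$$

In $\mathcal N$, (6), (7) and Young's inequality give

$$(\bar\lambda-\lambda_\sigma,w)_H\ge\frac\rho4|\theta-\lambda_\sigma|_H^2-C(\ell+|d|)\rho .$$

Outside $\mathcal N$ the left hand side is at least $-C|d|\rho$. By (8), $\int_\Omega(\ell+|d|)\rho\le C\ell^2$.

Split $\bar\varphi_\sigma-\bar\varphi=(\bar\varphi_\sigma-\varphi_{\bar u_\sigma})+(\varphi_{\bar u_\sigma}-\bar\varphi)$. Then (9) and Theorem 3.2 give

$$\int_\Omega(\zeta_\sigma,w)_H\le C\big(\ell^{1/2}X+\ell^{1/2}\tau+\ell\|\bar u_\sigma-\bar u\|\big)\le C\ell^2.$$

From (13) we conclude that

$$\int_{\{|d|\le\ell\}}|\theta-\lambda_\sigma|_H^2\le C\ell^2.\tag{14}$$

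*Step II. Such a control cannot follow the kink.* Choose a ball $B(x_0,2R)\subset B_0\cap\mathcal N$ on which $\mathbf e\cdot\nabla d\ge\alpha>0$ and $\|\theta\|_{L^2(E_i)}\ge c$ for all $i$. Define

$$Z=\{x\in G:\ x+kL\mathbf e\in B(x_0,R),\ -\alpha L/2<d(x+kL\mathbf e)<0\}.$$

This is the intersection of $G$ with a layer of thickness comparable to $L\gg h$. By property 2, $|Z|\ge cL$. For $x\in Z$, the function $r$ vanishes at $x,x+L\mathbf e,\dots,x+kL\mathbf e$. Hence

$$\Delta_{L\mathbf e}^{k+1}r(x)=r(x+(k+1)L\mathbf e)\ge\alpha L/2.$$

The points $x+ih\mathbf e$ with $x\in Z$ and $0\le i\le(k+1)N$, and the chains that join them, lie in a layer $\Lambda=\{|d|\le C_1L\}$. We require $C_1\epsilon\le1$.

Define $s$ and $q$ from $v=\bar u_\sigma$. The difference $\Delta_{L\mathbf e}^{k+1}s(x)$ is a sum of $N^{k+1}$ terms $\Delta_{h\mathbf e}^{k+1}s(x+ih\mathbf e)$. Lemma 4.2 applies to each term, after concatenating $k+1$ chains. Integration over $Z$ gives

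$$cL^2\le C\int_\Lambda|s-r|+CN^{k+1}\int_\Lambda q.\tag{15}$$

Since $|s-r|\le|\bar u_\sigma-\bar u|_H$, the first integral is at most $CL^{1/2}X$. From $\bar u_\sigma=|\bar u_\sigma|_H\lambda_\sigma$ we get $q\le|\bar u_\sigma|_H(|\theta-\lambda_\sigma|_H+h)$. Moreover $\|\bar u_\sigma\|_{L^2(\Lambda;H)}\le C(L^{3/2}+X)\le CL^{3/2}$, so (14) yields $\int_\Lambda q\le CL^{3/2}\ell$. As $N^{k+1}=(L/\ell)^{k+1}\ell^{-1/2}$, (15) becomes

$$cL^2\le CL^{1/2}X+C\epsilon^{k+1/2}L^2.$$

Fixing $\epsilon$ small gives $X\ge cL^{3/2}$, and $L$ is then comparable to $\ell$. $\square$

For periodic meshes, the two theorems cover all cases. Let $\hat{\mathcal K}^1,\dots,\hat{\mathcal K}^m$ be $\mathbb Z^n$-periodic triangulations of $\mathbb R^n$. Link two of their cells if the interiors meet, and call the connected components of this graph *clusters*.

**Corollary 4.4.** *Let Assumption 3 hold, let $\tau\le h^{3/2}$, and let the controls be discontinuous of degree $k\geq1$. Divide $(0,T)$ into fixed intervals $E_1,\dots,E_m$ such that $\|\bar\varphi(x)\|_{L^2(E_i)}>0$ for all $x\in\Gamma_*$ and all $i$. Suppose that one mesh is used during each $E_i$, and that it agrees with $h\hat{\mathcal K}^i$ in a fixed neighborhood of $\overline{\Omega_{\bar u}}$.*

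1. *If all clusters are finite, then $\|\bar u_\sigma-\bar u\|\le Ch^{3/2}$.*
2. *Otherwise the meshes interlock, and $c\,\varepsilon_k\le\|\bar u_\sigma-\bar u\|\le C\varepsilon_k$.*

*Proof.* The region covered by a cluster is a union of cells of each mesh. In the first case these regions have uniformly bounded diameters by periodicity. We apply Theorem 3.2, taking for $O_h$ the union of the scaled regions contained in $\{d>h\}$.

An infinite cluster contains infinitely many cells of $\hat{\mathcal K}^1$. It thus contains two cells $\hat K$ and $\hat K+\mathbf e$ with $\mathbf e\in\mathbb Z^n\setminus\{0\}$. The scaled translates of a path between them give property 3 with $G=h(\hat K+\mathbb Z^n)$. Let $x_0$ minimize $x\cdot\mathbf e$ on the compact set $\{d\ge0\}$. Then $x_0\in\Gamma_*$ and $\nabla d(x_0)$ is a positive multiple of $\mathbf e$. Hence the meshes interlock at $x_0$, and Theorem 4.3 applies. $\square$

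For $k=0$ and $p=2$, Theorem 4.3 gives only $ch$. We now construct meshes that produce the logarithm.

**Theorem 4.5.** *Let Assumption 3 hold, and let $\Omega=(0,1)$, $k=0$, $1/h\in\mathbb N$ and $\tau\le h$. Let $t^*$ be a fixed time node. Suppose that, for some $x_0\in\Gamma_*$, $\bar\varphi(x_0)$ vanishes identically neither on $(0,t^*)$ nor on $(t^*,T)$. If the uniform mesh is used before $t^*$, there is a mesh with cells of lengths $h$ and $h/2$ whose use after $t^*$ gives*

$$\|\bar u_\sigma-\bar u\|\ge c\,h|\log h|^{1/2}.$$

*Proof.* By symmetry we may assume $d'\ge\alpha>0$ near $x_0$. The constants $C$ below do not depend on a parameter $\beta\in(0,1)$. Let $z_0$ be the first node of the uniform mesh to the right of $x_0+h^{1/2}$. As long as $\delta_i:=z_i-x_0\le h^{1/4}$, set

$$N_i=\lfloor\beta\delta_i^{-1/2}\rfloor,\qquad L_i=N_ih,\qquad z_{i+1}=z_i+L_i .$$

Then $N_i\to\infty$ uniformly, and $L_i\le\delta_i$. The second mesh is obtained by replacing the nodes inside each block $\omega_i=(z_i,z_{i+1})$ by the midpoints of the cells of that block. We have

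$$\sum_iL_i^3\ge\frac{\beta^2h^2}4\sum_i\frac{L_i}{\delta_i}\ge\frac{\beta^2h^2}4\int_{2h^{1/2}}^{h^{1/4}}\frac{dx}x\ge c\beta^2h^2|\log h|.$$

We claim that, for suitable $\beta,\gamma\in(0,1)$ and every $i$,

$$\int_{\omega_i}\big(|\bar u_\sigma-\bar u|_H^2+|\bar\varphi_\sigma-\bar\varphi|_H^2+\xi^2\big)\ge\gamma^2L_i^3.\tag{16}$$

By (9) and (11), the sum of the left hand sides is at most $C(\|\bar u_\sigma-\bar u\|^2+h^2)$. So (16) proves the theorem.

Suppose that (16) fails for some $i$. The ends of $\omega_i$ are nodes of both meshes. In (12) we may therefore replace $\bar u_\sigma$ on $\omega_i$ by the spatially constant function $\pi_\tau\bar u(z_i)$. By (7), $\Phi_{\omega_i}(\bar u(z_i))\le CL_i^3$. With (11) and Young's inequality, this comparison gives $\Phi_{\omega_i}(\bar u_\sigma)\le CL_i^3$.

Define $s,q$ from $\bar u_\sigma$. On $\omega_i$ we have $\bar\lambda=\theta$, and hence $|\bar u_\sigma-s\theta|_H^2\le2|\bar u_\sigma|_HD_{\bar u_\sigma}$. Also $\int_{\omega_i}|\bar u_\sigma|_H\le C\delta_iL_i$. By the Cauchy–Schwarz inequality,

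$$\int_{\omega_i}q\le C\delta_i^{1/2}L_i^2,\qquad\int_{\omega_i}|s-r|\le\gamma L_i^2.$$

Let $L'=\lfloor N_i/2\rfloor h$. Adjacent cells of the first mesh in $\omega_i$ are joined by a chain of three cells within $\omega_i$. Applying Lemma 4.2 to each of the $\lfloor N_i/2\rfloor$ steps in $\Delta_{L'}s$, we get

$$\frac\alpha6L_i^2\le\int_{z_i}^{z_{i+1}-L'}\Delta_{L'}r\le2\gamma L_i^2+CN_i\int_{\omega_i}q\le(2\gamma+C\beta)L_i^2 .$$

This is impossible for small $\beta$ and $\gamma$. $\square$

## 5. Sparsity properties.

On a fixed mesh with $k=0$, a cell belongs to $\Omega_{\bar u_\sigma}$ exactly when $|\pi_h\bar\varphi_\sigma|_H>\mu$ on it [2, Theorem 5.2]. The discrete supports then converge in measure to $\Omega_{\bar u}$ whenever $|\Gamma_*|=0$. Interlocking meshes lose this property.

**Theorem 5.1.** *Let Assumption 3 hold, let $\tau\le h$ and $(n,k)\ne(3,0)$, and let the meshes interlock at $x_0$. Then*

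$$\liminf_{\sigma\to0}|\Omega_{\bar u_\sigma}\setminus\Omega_{\bar u}|>0.$$

*Proof. Step I. Cutoff functions.* The chain of property 3 lies in $B(x,c_3h)$ for some $c_3$. We claim that for every $\gamma>0$ there are bounded, compactly supported $\hat\rho,\hat g\ge0$ with $\hat\rho=1$ on $B(0,c_3)$ and $\int\hat g^2\le\gamma$, such that $\rho=\hat\rho((\cdot-x)/h)$ and $g=\hat g((\cdot-x)/h)$ satisfy

$$|\pi_j\rho-\rho|\le C(g\sqrt\rho+g^2)\quad\text{for all }j,\tag{17}$$

with $C$ independent of $\gamma$. We take $\hat\rho=\psi^{2k+2}$, where $\psi$ depends on a large parameter $R$.

If $n<2k+2$, let $\psi=\psi_0(\cdot/R)$. Here $\psi_0$ is smooth with values in $[0,1]$, equals $1$ on $B(0,1)$, and is supported in $B(0,2)$. Then $|D^{k+1}\hat\rho|\le CR^{-k-1}\psi^{k+1}$ and $|\nabla\psi|\le C/R$. Taylor's formula gives (17) with $\hat g=R^{-k-1}$ on $B(0,3R)$ and $\hat g=0$ elsewhere. We have $\int\hat g^2=CR^{n-2k-2}$.

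In the remaining case $(n,k)=(2,0)$, let $\psi(z)=\min\{1,(2-\log|z|/\log R)^+\}$ and $\hat g(z)=\|\nabla\psi\|_{L^\infty(B(z,2c_0))}$. Then (17) holds and $\int\hat g^2\le C/\log R$.

*Step II. A local estimate.* Put $\theta_0=\theta(x_0)=\bar\lambda(x_0)$, and test (13) with $w=\pi_h(\rho\theta_0)$. By (6) and (17),

$$(\theta_0-\lambda_\sigma,w)_H\ge\frac\rho4|\theta_0-\lambda_\sigma|_H^2-Cg^2.$$

Therefore, with constants $C_\gamma,R_\gamma$ depending on $\gamma$,

$$h^{-n}\int_{B(x,c_3h)}|\theta_0-\lambda_\sigma|_H^2\le C\gamma+C_\gamma h^{-n}\int_{B(x,R_\gamma h)}\big(|\theta_0-\bar\lambda|_H+|\zeta_\sigma|_H\big).\tag{18}$$

Call $K\in\mathcal K^i$ *active* if $\bar u_\sigma\not\equiv0$ on $K\times E_i$. Since $\bar u_\sigma$ is a polynomial in space there, an active cell lies in $\Omega_{\bar u_\sigma}$ up to a null set.

Suppose that the chain of $x$ contains an active cell $K$ next to an inactive cell $K'\in\mathcal K^i$. Then $\lambda_\sigma=\bar u_\sigma/|\bar u_\sigma|_H=0$ a.e. on $(K\cap K')\times E_i$. By property 1, the left hand side of (18) is at least some $c_*>0$ independent of $\gamma$.

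Choose $\gamma$ with $C\gamma<c_*/3$. Then choose a ball $B_1\subset B_0$ about $x_0$ so small that $\theta_0-\bar\lambda$ contributes less than $c_*/3$ to (18) for $x\in B_1$, and that $\|\theta\|_{L^2(E_1)}\ge c$ on $B_1$. Call $x\in B_1$ *bad* if $\zeta_\sigma$ contributes more than $c_*/3$. By Chebyshev's inequality, (9) and Theorem 3.2, the bad points have measure at most $C\|\zeta_\sigma\|^2\le Ch^2|\log h|$. For almost every other $x\in G\cap B_1$, the cells of $\mathcal K^1$ containing $x$ and $x+h\mathbf e$ are both active or both inactive.

*Step III. Propagation.* Choose $\varrho>0$ and a closed ball $B'$ about $x_0-\varrho\mathbf e$ such that $d<0$ on $B'$, $d>0$ on $B'+2\varrho\mathbf e$, and both balls lie in $B_1$. Let $M=\lfloor2\varrho/h\rfloor$.

The set of $x\in B'$ for which one of $x,x+h\mathbf e,\dots,x+Mh\mathbf e$ is bad has measure at most $Ch|\log h|$. On $B'+Mh\mathbf e$ we have $\|\bar u\|_{L^2(E_1)}\ge c$. Hence the set of $x\in B'$ for which $x+Mh\mathbf e$ lies in an inactive cell of $\mathcal K^1$ has measure at most $C\|\bar u_\sigma-\bar u\|^2$. Almost all remaining points of $G\cap B'$ lie in active cells. Since $|G\cap B'|\ge c$ and $B'\cap\Omega_{\bar u}=\emptyset$, the proof is complete. $\square$

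For the staggered pair we can identify the quantity that replaces $|\bar\varphi|_H$ in the threshold rule. Put $g_i(x)=\|\bar\varphi(x)\|_{L^2(E_i)}$ and

$$\kappa=\frac{g_1^2+g_2^2}{\max(g_1,g_2)},$$

with $\kappa=0$ where $\bar\varphi=0$. Then $|\bar\varphi|_H\le\kappa\le\sqrt2|\bar\varphi|_H$, and the first inequality is strict where $g_1g_2>0$. The next two theorems do not need Assumption 3.

**Theorem 5.2.** *Consider the staggered pair with $k=0$ and $\tau\le h$. Let $S\subset\Omega$ be a compact interval.*

1. *If $\kappa>\mu$ on $S$ and $S$ meets $\Omega_{\bar u}$, then $\bar u_\sigma(x)\ne0$ a.e. in $S$ for small $\sigma$.*
2. *If $|\bar\varphi|_H<\mu$ on $S$ and $\kappa<\mu$ at both ends of $S$, then $\bar u_\sigma=0$ in $S$ for small $\sigma$.*

*Proof.* Put $x_i=ih/2$ and $K_i=(x_{i-1},x_{i+1})\cap\Omega$. The cell $K_i$ is used during $E(i)$, which is $E_1$ for odd $i$ and $E_2$ for even $i$. Let $r_i$ be the $L^2(E(i))$ norm of the value of $\bar u_\sigma$ on $K_i$. Let $\gamma_i$ be $2/\mu$ times the $L^2(E(i))$ norm of the mean of $\bar\varphi_\sigma$ over $K_i$. Minimizing (12) first over the time profiles shows that $(r_i)$ minimizes, among nonnegative sequences,

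$$\sum_i\frac{|K_i|}h\Big(\frac\nu\mu r_i^2-\gamma_ir_i\Big)+\sum_i\sqrt{r_i^2+r_{i+1}^2}.\tag{19}$$

By Theorem 3.2 and (9), the $L^2(Q)$ errors of $\bar u_\sigma$ and $\bar\varphi_\sigma$ are $o(h^{1/2})$. Hence, uniformly in $i$,

$$r_i=\|\bar u(x_i)\|_{L^2(E(i))}+o(1),\qquad\gamma_i=\frac2\mu\|\bar\varphi(x_i)\|_{L^2(E(i))}+o(1).\tag{20}$$

*Proof of 1.* Suppose the claim fails along a subsequence. By (20), $\bar u_\sigma\neq0$ near a point of $S$. So, up to a reflection, there are indices $i=i(\sigma)$ with $r_{i-1}>0=r_i=r_{i+1}$ and $x_i$ within $h$ of $S$. We may assume that $i$ has fixed parity and that $x_i\to x^*\in S$. Then $\bar u(x^*)=0$.

Differentiate (19) in a nonnegative, finitely supported direction $(z_l)_{l\ge0}$ placed at the indices $i+l$. The term $\sqrt{r_{i-1}^2+r_i^2}$ has derivative zero. We bound the other roots by the triangle inequality and let $\sigma\to0$. This gives

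$$\sum_{l\ge0}b_lz_l\le\sum_{l\ge0}\sqrt{z_l^2+z_{l+1}^2}.\tag{21}$$

Here $(b_l)$ has period two, and $b=(b_0,b_1)$ is a permutation of $\frac2\mu(g_1,g_2)(x^*)$. By continuity, (21) holds for all summable $z\ge0$.

We have $2\max(b_0,b_1)<|b|^2\le4$. Multiplying $b$ by a factor slightly below $1$ preserves (21) and the strict inequality, so we may assume $|b|<2$. Let $\vartheta=(|b|^{-2}-\frac14)^{1/2}>0$, and define sequences of period two by

$$(A_0,B_0)=\Big(\frac{b_0}2+\vartheta b_1,\ \frac{b_1}2-\vartheta b_0\Big),\qquad(A_1,B_1)=\Big(\frac{b_1}2+\vartheta b_0,\ \frac{b_0}2-\vartheta b_1\Big).$$

These are unit vectors, and $A_l+B_{l-1}=b_l$. Their entries are positive because $2\max(b_0,b_1)<|b|^2$. Moreover $B_0B_1<A_0A_1$. So $z_0=1$, $z_{l+1}=z_lB_l/A_l$ defines a summable positive sequence, and

$$\sum_{l\geq0}\sqrt{z_l^2+z_{l+1}^2}=\sum_{l\geq0}(A_lz_l+B_lz_{l+1})=\sum_{l\geq0}b_lz_l-B_1.$$

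This contradicts (21).

*Proof of 2.* If a block of interior indices $i_0\le i\le i_1$ satisfies

$$\sum_{i_0\le i<i_1}\sqrt{r_i^2+r_{i+1}^2}\ge\sum_{i_0\le i\le i_1}\gamma_ir_i,\tag{22}$$

then $r_i=0$ on the block. Otherwise, setting these entries to zero would decrease (19).

At an end of $S$, let $b'\le b''$ be the two numbers $2g_1/\mu$ and $2g_2/\mu$. From $\kappa<\mu$ we get $b'<1$ and $b''<1+\sqrt{1-b'^2}$. Choose $\beta\in(b',1)$ with $b''<1+\sqrt{1-\beta^2}$. Call an index *weak* if its parity corresponds to $b'$. Put $w_i=\beta$ for weak indices and $w_i=1+\sqrt{1-\beta^2}$ for the others.

Take a block about this end of $S$ that begins and ends with weak indices and contains $M$ of them. By (20), we can fix $M$ so that $(1-1/M)w_i\ge\gamma_i$ on the block for small $\sigma$. Let $i_*$ minimize $r_i$ among its weak indices. For weak $i<i_*$,

$$\sqrt{r_i^2+r_{i+1}^2}+\sqrt{r_{i+1}^2+r_{i+2}^2}\ge\beta r_i+\big(\sqrt{1-\beta^2}+1\big)r_{i+1}.$$

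We use the mirror image of this inequality for weak $i>i_*$. The left hand side of (22) is then at least $\sum_{i\ne i_*}w_ir_i\ge(1-1/M)\sum_iw_ir_i$. So (22) holds, and $r_i$ vanishes about both ends of $S$.

Between the ends, (20) gives $\gamma_i^2+\gamma_{i+1}^2\le4$, and thus $\sqrt{r_i^2+r_{i+1}^2}\ge\frac12(\gamma_ir_i+\gamma_{i+1}r_{i+1})$. Summation gives (22) for the block that joins the two ends. $\square$

If the grid keeps moving, the threshold disappears.

**Theorem 5.3.** *Let $\Omega=(0,1)$ and $k=0$. Take uniform steps $\tau=h/M$ with integers $M\to\infty$, $M\le c_0/h$. Let the interior nodes of $\mathcal K_j$ be the points of $t_j+h\mathbb Z$ in $[h/2,1-h/2]$. If a compact interval $S$ meets $\Omega_{\bar u}$ and $\bar\varphi(x)\ne0$ for all $x\in S$, then $\bar u_\sigma(x)\neq0$ a.e. in $S$ for small $\sigma$.*

*Proof.* After enlarging $S$ slightly, it contains an open subset of $\Omega_{\bar u}$. It therefore meets $\Omega_{\bar u_\sigma}$, which is a union of cells up to finitely many points. If the claim fails, there is a node $x^*\in S$ such that $\bar u_\sigma\ne0$ a.e. on $(x^*-h,x^*)$ and $\bar u_\sigma=0$ on $(x^*,x^*+\tau)$, or the mirror image holds. The two cases are treated alike.

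The interval $K=(x^*+\tau-h,x^*+\tau)$ is a cell at every $M$-th time step. Let $E$ be the union of these steps. Then $\bar u_\sigma=0$ on $K\times E$, and so $\lambda_\sigma=0$ on $(K\cap\{x<x^*\})\times E$. The optimality condition on $K\times E$ gives

$$\Big\|\frac1h\int_K\bar\varphi_\sigma\,dx\Big\|_{L^2(E)}\le\frac\mu h\int_{x^*}^{x^*+\tau}|\lambda_\sigma|_H\,dx\le\frac\mu M.$$

By (9) and Theorem 3.2, replacing $\bar\varphi_\sigma$ by $\bar\varphi$ changes the left hand side by at most $C(h^{-1/2}\tau+\varepsilon_0)=o(M^{-1/2})$. Since $\bar\varphi\in C(\bar Q)$, a Riemann sum with step $h$ shows that

$$\sqrt M\,\Big\|\frac1h\int_K\bar\varphi\,dx\Big\|_{L^2(E)}=|\bar\varphi(x^*)|_H+o(1).$$

Hence $|\bar\varphi(x^*)|_H\to0$, which contradicts $\min_S|\bar\varphi|_H>0$. $\square$

**Remark 2.** These theorems concern the exact zero set of $\bar u_\sigma$. The spurious values tend to zero in $L^2(Q)$. If $|\Gamma_*|=0$, the correct support can still be recovered, because $\{|\bar\varphi_\sigma|_H>\mu\}$ converges to it in measure.

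## 6. Examples.

The first test problem of [2, Section 6.1] has $\Omega=(0,1)$, $T=\nu=1$, $\mu=0.1$, $a=0$ and $y_0=0$. Its adjoint state is $\bar\varphi=-\Psi(x)\sqrt2\sin2\pi t$, where $\Psi(1-x)=\Psi(x)$ and

$$\Psi(x)=\begin{cases}0.4x^2+0.3x,&0\le x\le\frac14,\\[2pt]0.1+(x-\frac14)(\frac34-x),&\frac14\le x\le\frac34.\end{cases}$$

Assumptions 1–3 hold, and $\Omega_{\bar u}=(\frac14,\frac34)$. Take $\tau=h^2$ with $1/h$ even, and $t^*=\frac12$. Then $\kappa=\sqrt2\,\Psi$, and our results give the following.

* With piecewise constant controls on the staggered pair, the discrete supports converge in measure to $(x_*,1-x_*)$, where
$$x_*=\frac{\sqrt{9+8\sqrt2}-3}8\approx0.188.$$
This interval is about 25% too long. The error in $L^\infty(\Omega;H)$ is at least $ch^{2/3}$.
* On the moving grid of Theorem 5.3, the supports converge in measure to all of $\Omega$.
* On the meshes of Theorem 4.5, the $L^2(Q)$ error is of exact order $h|\log h|^{1/2}$. On a fixed mesh, (2) gives $O(h)$.
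* On the staggered pair, controls of degree $1$, $2$ and $3$, continuous or not, converge in $L^2(Q)$ with exact orders $6/5$, $9/7$ and $4/3$.

For an example in $\Omega=(0,1)^n$, keep $T=1$, $a=0$ and $y_0=0$, and prescribe

$$\bar\varphi=-2\sqrt2\,\mu\sin(2\pi t)\prod_{i=1}^n\sin\pi x_i.$$

Define $\bar u$ by (5) and put $y_d=y_{\bar u}+\partial_t\bar\varphi+\Delta\bar\varphi$. Assumptions 1–3 hold. Before and after $t^*=\frac12$, use the Kuhn triangulations of the tensor products of the two staggered grids. A generic line with direction $(1,\dots,1)$ crosses only faces parallel to the coordinate planes, and the two meshes share no such interior faces. There is thus an infinite cluster, and the meshes interlock by the proof of Corollary 4.4. So for $k\geq1$ the order $3(k+1)/(2k+3)$ is attained in every dimension $n\le3$.

**Remark 3.** We have not determined whether the bounds of Theorem 4.3 are attained for $p>2$, nor whether Theorem 5.1 holds for $(n,k)=(3,0)$. The lower bounds concern the exact functional $j$. They do not cover modified discrete functionals such as those of [3, 4].
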